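\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Order barriers and superalgebraic convergence in Runge-Kutta gramian quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately $N$ steps of a fixed explicit Runge-Kutta method can approximate the gramians and Hankel singular values of symmetric systems with spectrum in a given compact interval of the negative axis. The step sizes are arbitrary positive numbers and arithmetic is exact. If the leading term of the local error overestimates the gramian of a scalar system, the best possible error is of exact order $N^{-p}$, where $p$ is the order of the quadrature. This covers Euler's method, Heun's method and all four-stage methods of order four with nonnegative weights. For another class of tableaus, which contains the explicit midpoint rule, we construct step sizes with error at most $\exp(-N^{\alpha})$ for some $\alpha>0$ and all large $N$.
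\end{abstract}

\section{Introduction}\label{sec:intro}
Let $0<a<b$ and let $\mathcal S$ be the class of minimal single-input single-output systems
\[
 \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)
\]
of any dimension $n$ for which $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues in $[-b,-a]$, $C=B^\T$ and $\|B\|_2=1$. Both gramians of such a system equal
\[
 \mathcal P=\int_0^\infty h(t)h(t)^\T\dd t,\qquad h(t)=e^{At}B,
\]
and the eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ of $\mathcal P$ are the Hankel singular values.

Bertram and Faßbender \cite{BF20} approximate $\mathcal P$ by Runge-Kutta quadrature and balance the system with the result. In their algorithm the Butcher tableau is fixed and the positive time step sizes are free. We ask how much can be gained from this freedom. The answer is not determined by the order of the method. For the classical fourth order method no choice of $N$ step sizes improves on the rate $N^{-4}$ on $\mathcal S$. The explicit midpoint rule, which has order two, can be made to converge faster than every power of $N$.

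\subsection{Balancing with quadrature gramians}\label{sec:alg}
A \emph{tableau} consists of $\Lambda\in\mathbb R^{s\times s}$, weights $\beta\in\mathbb R^s$ and quadrature weights $\tilde\beta\in\mathbb R^s_{\ge0}$. We always assume consistency, $\mathbf 1^\T\beta=\mathbf 1^\T\tilde\beta=1$, where $\mathbf 1$ is the vector of ones. The nodes are $\gamma=\Lambda\mathbf 1$. Except in Section~\ref{sec:adi} the tableau is \emph{explicit}, i.e.\ $\Lambda$ is strictly lower triangular. Given step sizes $\omega_1,\dots,\omega_N>0$, Algorithm~1 of \cite{BF20} starts from $h_0=B$, $P_0=0$ and computes
\begin{equation}\label{eq:alg}
\begin{split}
 \mathcal H_j&=h_{j-1}\mathbf 1^\T+\omega_jA\mathcal H_j\Lambda^\T,\qquad
 h_j=h_{j-1}+\omega_jA\mathcal H_j\beta,\\
 P_j&=P_{j-1}+\omega_j\mathcal H_j\diag(\tilde\beta)\mathcal H_j^\T.
\end{split}
\end{equation}
We write $t_j=\omega_1+\dots+\omega_j$. The matrix $P_N$ is stored as $ZZ^\T$. If the same tableau and steps are used for both gramians, the approximate balancing transformation comes from the singular value decomposition of $Z^\T Z$. The approximate Hankel singular values $\tilde\sigma_i$ are therefore the eigenvalues of $P_N$.

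Under positivity, observability and rank conditions, \cite[Thm.~3.1]{BF20} shows that the reduced system interpolates the original one at the inverse eigenvalues of the matrices $\omega_j\Lambda$. A related result for balanced POD is due to Opmeer \cite{Opm12}. For an explicit tableau all expansion points lie at infinity, whatever the step sizes are. What the steps control is the quality of the balancing, which we measure by $\mathcal P-P_N$ and $\sigma_i-\tilde\sigma_i$.

\subsection{Step sizes and convergence rates}
The closest earlier result is \cite[Thm.~2]{BF19}. It gives a formula for the Lyapunov residual of $P_j$ and identifies the tableaus for which this residual equals $h_jh_j^\T$. These tableaus are implicit, and they reproduce the geometrically convergent ADI iteration. For explicit tableaus, standard theory gives algebraic rates when all steps are small. We are not aware of an earlier lower bound of matching order for arbitrary steps, nor of an explicit tableau known to do better.

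Small positive steps cannot cancel each other's leading errors, because $\sum_j\omega_j^{p+1}\ne0$. This is why compositions of higher order use negative or complex steps, see \cite[Sec.~II.4]{HLW06} and \cite{GJM21}. Such steps are excluded in \eqref{eq:alg}, where $P_j$ has to be positive semidefinite. Long steps are permitted, however, and local expansions say nothing about them. They are known to accelerate the decay of $h_N$ \cite{You53}, but here the whole trajectory enters the result.

Theorem~\ref{thm:lower} shows that long steps do not improve the rate if a single number computed from the tableau is negative. Theorem~\ref{thm:upper} shows that they give superalgebraic convergence if the leading local error has nonnegative coefficients in a suitable basis and the stability polynomial has degree $s$ and no negative zero. Signs of leading coefficients play a similar role in the strong stability analysis of Sun and Shu \cite{SS19}.

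Our construction borrows three ideas. The first is to restart a matrix equation solver from factors of its residual, see, e.g., \cite{KLMP21}. In our setting the restarts have to be produced by step sizes alone. The second is the use of neutral charge distributions for approximation by polynomials with restricted zeros, due to Korevaar \cite{Kor64,Kor96}. The third is quadrature with equal weights, for which we use a theorem of Kane \cite{Kan15}.

\subsection{Organization of paper}
Section~\ref{sec:error} expresses the error by a scalar kernel. The lower bound is proved in Section~\ref{sec:lower}, and the fast step sizes are constructed in Section~\ref{sec:upper}. Section~\ref{sec:connect} treats balanced POD and implicit tableaus. In Section~\ref{sec:examples} the rates of common methods are determined.

Throughout, $c$ and $K$ denote positive constants which may change from line to line. They depend only on the tableau and on $a,b$, unless a subscript indicates otherwise.

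\section{Error of the gramian quadrature}\label{sec:error}
\subsection{Reduction to a scalar kernel}
Define the polynomials
\[
 g(x)=(I_s+x\Lambda)^{-1}\mathbf 1,\quad R(x)=1-x\beta^\T g(x),\quad
 k(x,y)=\sum_{i=1}^s\tilde\beta_ig_i(x)g_i(y).
\]
Thus $R(-z)$ is the usual stability function, $R(x)=1-x+O(x^2)$ and $\deg g_i\le s-1$. With a list of step sizes we associate its \emph{product} and its \emph{kernel},
\[
 r_j(x)=\prod_{i=1}^jR(\omega_ix),\qquad
 \Gamma_j(x,y)=\sum_{i=1}^j\omega_i\,r_{i-1}(x)r_{i-1}(y)\,k(\omega_ix,\omega_iy),
\]
and we set $E_j(x,y)=(x+y)^{-1}-\Gamma_j(x,y)$. After an orthogonal change of basis we have $A=-\diag(x_1,\dots,x_n)$. Then \eqref{eq:alg} gives $h_j=r_j(-A)B$ and
\begin{equation}\label{eq:entries}
 (\mathcal P-P_j)_{il}=B_iB_l\,E_j(x_i,x_l).
\end{equation}
The quantity to be studied is
\[
 \varepsilon_N=\inf\ \max_{x,y\in[a,b]}|E_{N'}(x,y)|,
\]
where the infimum runs over all lists of $N'\le N$ positive step sizes. By the following lemma it describes the optimal error of both the gramians and the Hankel singular values.

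\begin{lemma}\label{lem:equiv}
For every list of $N$ step sizes, the number $\varepsilon=\max_{[a,b]^2}|E_N|$ satisfies
\[
 c\min(1,\varepsilon)\le\sup_{\mathcal S}\max_i|\sigma_i-\tilde\sigma_i|
 \le\sup_{\mathcal S}\|\mathcal P-P_N\|_2\le\varepsilon .
\]
\end{lemma}
\begin{proof}
The last inequality follows from \eqref{eq:entries} by passing to the Frobenius norm, and the middle one is Weyl's inequality. Let $\delta$ be the first supremum. We may assume that $\delta$ is below a small constant. Scalar systems give $|E_N(x,x)|\le\delta$. For $A=-\diag(x,y)$ with $x\neq y$ and $B=2^{-1/2}\mathbf 1$ we have
\[
 \Gamma_N(x,y)^2=\bigl(2\tilde\sigma_1-\Gamma_N(x,x)\bigr)\bigl(2\tilde\sigma_1-\Gamma_N(y,y)\bigr),
\]
and likewise for the exact quantities. Hence $|\Gamma_N^2-(x+y)^{-2}|\le K\delta$ on $[a,b]^2$. So $\Gamma_N$ has no zero there. It is positive on the diagonal and thus everywhere on the square, and $|E_N|\le K\delta$ follows.
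\end{proof}
The suprema do not change if only systems of large dimension are admitted, since states with arbitrarily small entries of $B$ can be appended.

\subsection{The defect of a tableau}
We call
\[
 d(x,y)=1-R(x)R(y)-(x+y)k(x,y)
\]
the \emph{defect}. Telescoping yields
\begin{equation}\label{eq:residual}
 (x+y)E_j(x,y)=r_j(x)r_j(y)+\sum_{i=1}^jr_{i-1}(x)r_{i-1}(y)\,d(\omega_ix,\omega_iy).
\end{equation}
For $\tilde\beta=\beta$ this is the scalar form of \cite[Thm.~2]{BF19}. The defect of an explicit tableau is not zero, because $d(x,-x)=1-R(x)R(-x)$. By consistency it has no terms of degree less than two. We denote its nonzero homogeneous part of lowest degree by
\begin{equation}\label{eq:dstar}
 d_*(x,y)=\sum_{0\le 2l\le p+1}c_l\,(xy)^l(x+y)^{p+1-2l}
\end{equation}
and call $p\ge1$ the \emph{order of the quadrature}. Graded small steps attain this order.

\begin{lemma}\label{lem:graded}
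It holds that $\varepsilon_N\le KN^{-p}$.
\end{lemma}
\begin{proof}
Let $M=N+j_0$ and $\omega_j=(p+1)/(a(M-j))$. Choose the constant $j_0\ge1$ so large that $0<R(\omega_jx)\le e^{-a\omega_j/2}$ and $|d(\omega_jx,\omega_jy)|\le K\omega_j^{p+1}$ for $x,y\in[a,b]$. Then $r_j(x)r_j(y)\le e^{-at_j}\le((M-j)/M)^{p+1}$. Hence each of the $N+1$ terms on the right of \eqref{eq:residual} for $j=N$ is bounded by $KM^{-p-1}$.
\end{proof}

\section{A lower bound for all step sizes}\label{sec:lower}
We now show that Lemma~\ref{lem:graded} is sharp if $d_*(1,1)<0$. Small steps then make the sum in \eqref{eq:residual} negative on the diagonal. The difficulty is to rule out that long steps compensate for this. The only information we use about later steps is that $E_j-E_N$ is a positive semidefinite kernel, i.e.\ that its restriction to any finite set of real points is a positive semidefinite matrix.

Write $R(x)=\prod_i(1+\zeta_ix)$ with $\zeta_i\ne0$. Consistency gives $\sum_i\zeta_i=-1$. Two technical lemmas are needed. The first says that, on a suitable average over the imaginary axis, no step size is damping.

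\begin{lemma}\label{lem:weight}
There is $\vartheta\in(0,\frac14]$ such that the probability density $w$ proportional to $(1+\xi^2)^{-1-\vartheta}$ satisfies $\int_{\mathbb R}\log|R(\ii\omega\xi)|\,w(\xi)\dd\xi\ge0$ for all $\omega>0$.
\end{lemma}
\begin{proof}
For $\vartheta\in[0,\frac14]$ the function $(1+\xi^2)^{-1-\vartheta}$ is at most $1$ and has integral at least $2$. We have $\log|1+\ii\zeta_i\omega\xi|=\log|\zeta_i\omega|+\log|\ii\xi+(\zeta_i\omega)^{-1}|$, and the negative part of the last term has integral at most $2$. This proves the claim for $\omega\ge\bar\omega=e/\min_i|\zeta_i|$.

In general the integral has the sign of
\[
 J(\omega,\vartheta)=\int_{\mathbb R}\frac{\log|R(\ii\xi)|}{(\omega^2+\xi^2)^{1+\vartheta}}\dd\xi .
\]
As $\log|R(\ii\xi)|=O(\xi^2)$ near zero, $J$ is continuous on $[0,\bar\omega]\times[0,\frac14]$ by dominated convergence. Replacing $\zeta_i$ by $\zeta_i^*=|\Real\zeta_i|+\ii\Imag\zeta_i$ does not change $|1+\ii\zeta_i\xi|$. Poisson's formula therefore gives
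\[
 J(\omega,0)=\frac\pi\omega\sum_i\log|1+\zeta_i^*\omega|
 \ge\frac\pi\omega\log\Bigl(1+\omega\sum_i|\Real\zeta_i|\Bigr)\ge\frac\pi\omega\log(1+\omega).
\]
Thus $J(\cdot,0)$ has a positive minimum on $[0,\bar\omega]$, and so has $J(\cdot,\vartheta)$ for small $\vartheta>0$.
\end{proof}

The second lemma is the classical fact that positivity of analytic kernels propagates.

\begin{lemma}\label{lem:propagate}
Let $S=\{z:0<\Real z<b'\}$ with $b'>a$. Let $H$ be holomorphic on $S\times S$ and positive semidefinite on $[a,b')$. Then $\iint H(z,\overline{z'})\dd\mu(z)\dd\overline{\mu}(z')\ge0$ for every complex measure $\mu$ with compact support in $S$.
\end{lemma}
\begin{proof}
Take an open rectangle $D$, symmetric about the real axis and with closure in $S$, which contains $a$ and the support of $\mu$. The integral operator $\mathcal T$ with kernel $H(z,\overline{z'})$ is bounded on the Bergman space of $D$. It satisfies $\langle \mathcal T\kappa_{z'},\kappa_z\rangle=H(z,\overline{z'})$ for the reproducing kernels $\kappa_z$. By the identity theorem the $\kappa_x$ with $x\in D\cap[a,b')$ span a dense subspace. Hence $\mathcal T\ge0$, which implies the claim.
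\end{proof}

From now on assume $d_*(1,1)<0$. Put $b'=(a+b)/2$ and fix $\eta\in(0,1]$ such that
\begin{equation}\label{eq:eta}
 e^{-2b\omega}\le R(\omega b)\le e^{-b'\omega},\qquad
 d(\omega b,\omega b)\le-c\,\omega^{p+1}\qquad\text{for }0<\omega\le\eta .
\end{equation}
Let $X_m$ be the grid of $2^m+1$ equidistant points from $a$ to $b$. For a given list of $N$ steps put $\varepsilon=\max_{X_m\times X_m}|E_N|$, and let $j\in\{0,\dots,N\}$ be maximal with $\omega_1,\dots,\omega_j\le\eta$. Since $E_j(b,b)\ge E_N(b,b)\ge-\varepsilon$, equation \eqref{eq:residual} gives
\begin{equation}\label{eq:budget}
 c\sum_{i=1}^j\omega_i^{p+1}r_{i-1}(b)^2\le r_j(b)^2+2b\varepsilon .
\end{equation}
The next lemma states that an accurate run can neither stop nor take a long step before $r_j(b)^2$ has dropped to the size of the final error.

\begin{lemma}\label{lem:key}
There is an $m$ such that $r_j(b)^2\le m\varepsilon$ for every list of step sizes.
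\end{lemma}
\begin{proof}
Suppose that for every $m$ there is a list with $\varepsilon<r_j(b)^2/m$. We suppress the dependence of these lists on $m$. All constants below are independent of $m$.

\emph{Step 1: uniform bounds.} Let $\tau_i=t_j-t_i$. From \eqref{eq:eta} and \eqref{eq:budget} we get
\begin{equation}\label{eq:backward}
 \sum_{i=1}^j\omega_i^{p+1}e^{2b'\tau_{i-1}}\le K .
\end{equation}
In particular $\omega_i\le Ke^{-c\tau_{i-1}}$. As $\omega_i=\tau_{i-1}-\tau_i$, comparison with an integral gives
\begin{equation}\label{eq:powersum}
 \sum_{i=1}^l\omega_i^2\le\sum_{i=1}^l\omega_i^{1+\vartheta}\le Ke^{-c\tau_l}\qquad(l\le j),
\end{equation}
with $\vartheta$ from Lemma~\ref{lem:weight}. For $l\le j$ define the entire functions
\[
 \Phi_l(x)=e^{t_lx}r_l(x),\qquad \Psi_l(x,y)=(x+y)e^{t_l(x+y)}E_l(x,y).
\]
Note that $\Phi_l(0)=\Psi_l(0,0)=1$ and $\Psi_0\equiv1$. For $|x|\le L$ and $\omega\le\eta$ we have $|e^{\omega x}R(\omega x)-1|\le K_L\omega^2$. So \eqref{eq:powersum} gives $|\Phi_l(x)-1|\le K_Le^{-c\tau_l}$. By \eqref{eq:residual},
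\[
 \Psi_l(x,y)=\Phi_l(x)\Phi_l(y)+\sum_{i=1}^le^{(\tau_{i-1}-\tau_l)(x+y)}\Phi_{i-1}(x)\Phi_{i-1}(y)\,d(\omega_ix,\omega_iy).
\]
With \eqref{eq:backward} it follows that
\begin{equation}\label{eq:Psi}
 |\Psi_l(x,y)-1|\le K_Le^{-c\tau_l}\qquad\text{if }|x|,|y|\le L\text{ and }\Real x,\Real y\le b'.
\end{equation}
Moreover $r_j(b)\le e^{-b't_j}$ implies
\begin{equation}\label{eq:small}
 e^{t_l(x+y)}|E_N(x,y)|\le1/m\qquad\text{for }x,y\in X_m\cap[a,b'),\ l\le j.
\end{equation}
The grids $X_m$ are nested and their union is dense in $[a,b]$.

\emph{Step 2: the run does not stop at $j$.} Suppose $j=N$ for infinitely many $m$. By \eqref{eq:Psi} and Montel's theorem, a subsequence of the corresponding $\Psi_j$ converges on $\{\Real x,\Real y<b'\}$. By \eqref{eq:small} the limit vanishes on $[a,b')^2$, hence identically. But it equals $1$ at the origin. We may thus assume that $j<N$ and $\omega=\omega_{j+1}>\eta$ for all $m$.

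\emph{Step 3: the long step forces square integrability.} Fix a stage $i$ with $\tilde\beta_i>0$ and put
\[
 G_m(x)=(\eta\tilde\beta_i)^{1/2}\,g_i(\omega x)/\max(1,\omega)^{\deg g_i}.
\]
Along a subsequence $G_m$ tends to a nonzero polynomial $G$, and $\Phi_j$ tends locally uniformly to an entire function $\Phi$ with $\Phi(0)=1$. Let $F=G\Phi$.

Fix $\tau>\max(1,1/b')$. Let $l$ be the last index with $\tau_l\ge\tau$, and $l=0$ if there is none. In both cases $\tau_l\le\tau+1$, and the left side of \eqref{eq:Psi} is at most $K_Le^{-c\tau}$. Along a further subsequence $\tau_l\to\tau'\le2\tau$ and $\Psi_l\to\Psi$. The kernel
\[
 E_l(x,y)-E_N(x,y)-G_m(x)r_j(x)\,G_m(y)r_j(y)
\]
is positive semidefinite, because only part of the contribution of step $j+1$ has been subtracted. Multiply it by $e^{t_l(x+y)}$ and use \eqref{eq:small}. In the limit we find that
\[
 H(x,y)=\frac{\Psi(x,y)}{x+y}-e^{-\tau'(x+y)}F(x)F(y)
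\]
is positive semidefinite on $[a,b')$.

We apply Lemma~\ref{lem:propagate} on the segment $z=\tau^{-1}+\ii\xi$, $|\xi|\le L$, with the density $v(\xi)=\overline{e^{-\tau'z}F(z)}$. Let $Q=\int_{-L}^L|v|^2\dd\xi$. The second term of $H$ contributes $-Q^2$. By Plancherel's theorem the kernel $(x+y)^{-1}$ contributes
\[
 \int_0^\infty e^{-2t/\tau}\Bigl|\int_{-L}^Lv(\xi)e^{-\ii t\xi}\dd\xi\Bigr|^2\dd t\le2\pi Q .
\]
The remainder $(\Psi-1)/(x+y)$ contributes at most $K_L\tau e^{-c\tau}Q$. Therefore
\[
 e^{-4}\int_{-L}^L|F(\tau^{-1}+\ii\xi)|^2\dd\xi\le Q\le2\pi+K_L\tau e^{-c\tau}.
\]
The function $F$ does not depend on $\tau$. Letting $\tau\to\infty$ and then $L\to\infty$ shows that $F$ is square integrable on the imaginary axis. Since $G$ is a nonzero polynomial, so is $\Phi$.

\emph{Step 4: contradiction.} We have $|\Phi_j(\ii\xi)|=|r_j(\ii\xi)|$. By Lemma~\ref{lem:weight},
\[
 \int_{\mathbb R}\log|\Phi_j(\ii Y\xi)|\,w(\xi)\dd\xi\ge0\qquad\text{for all }Y>0 .
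\]
The bound $\log|R(\ii\xi)|\le K|\xi|^{1+\vartheta}$ and \eqref{eq:powersum} give $\log|\Phi_j(\ii Y\xi)|\le K|Y\xi|^{1+\vartheta}$, which is integrable against $w$. By Fatou's lemma the displayed inequality also holds for $\Phi$. Jensen's inequality then yields
\[
 1\le\int_{\mathbb R}|\Phi(\ii Y\xi)|^2w(\xi)\dd\xi\le\frac{w(0)}Y\int_{\mathbb R}|\Phi(\ii\xi)|^2\dd\xi ,
\]
which is false for large $Y$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let an explicit tableau satisfy $d_*(1,1)<0$. Then
\[
 cN^{-p}\le\varepsilon_N\le KN^{-p}\qquad\text{for all }N\ge1 .
\]
Moreover, there is a single system in $\mathcal S$ with $\|\mathcal P-P_N\|_2\ge cN^{-p}$ for all $N$ and all positive step sizes.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:graded}. Fix $m$ from Lemma~\ref{lem:key} and consider any list of $N$ steps. If $r_j(b)\ge\frac12$, then $\varepsilon\ge1/(4m)$. Otherwise let $l\le j$ be the first index with $r_l(b)<\frac12$. By \eqref{eq:eta} we have $t_l\ge(\log2)/(2b)$. Now \eqref{eq:budget}, Lemma~\ref{lem:key} and Hölder's inequality give
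\[
 K\varepsilon\ge\sum_{i=1}^l\omega_i^{p+1}\ge t_l^{p+1}l^{-p}\ge cN^{-p}.
\]
For the last statement let $-A$ be diagonal with the points of $X_m$ as entries, let $B=n^{-1/2}\mathbf 1$, and use \eqref{eq:entries}.
\end{proof}
In particular, the barrier persists if the steps are chosen with full knowledge of the system.

\section{Step sizes which exceed the order}\label{sec:upper}
In this section we consider explicit tableaus with the following properties.
\begin{itemize}
\item[(A)] $R$ has degree $s$, and $R(x)>0$ for all $x>0$.
\item[(B)] All coefficients $c_l$ in \eqref{eq:dstar} are nonnegative.
\end{itemize}
The plan is as follows. A \emph{sweep} of small steps damps the iterate $h_j$ and leaves a part of the gramian missing. By (B), the missing part can be supplied by further sweeps started from suitable vectors $f_i(-A)B$. By (A), the iterate can be steered to a tiny multiple of $f_i(-A)B$ while it is too small to affect $P_j$. One very long step then restores its size. This step adds almost nothing to $P_j$, because the stages have lower degree than $R$.

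Let $m$ be a large integer. A quantity is \emph{moderate} if its modulus is at most $m^K$, and \emph{negligible} if its modulus is at most $m^Ke^{-m}$. We write $X\approx Y$ if $X-Y$ is negligible, uniformly for $x,y\in[a,b]$. All statements hold for sufficiently large $m$. The exponents in a conclusion may depend on those in the hypotheses, but not on the individual functions. Put
\[
 \lambda=m^7,\quad L=\log\lambda,\quad T=m/a,\quad \Omega=\{v:|\Real v|\le L,\ |\Imag v|\le4\}.
\]
Let $\mathcal X$ be the space of functions which are continuous on $\Omega$, holomorphic in its interior and real on the real axis, with the maximum norm. A function $f$ on $[a,b]$ is \emph{admissible} if $f(x)=\exp\varphi(\log x)$ for some $\varphi\in\mathcal X$ of moderate norm. Products and quotients of a moderate number of admissible functions are admissible.

\subsection{Products of the stability function}
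We use the following special case of \cite[Thm.~4]{Kan15}. Let a probability measure with positive density on a compact interval be given, and let $D\ge1$. Suppose that $\max f\le\kappa_0|\min f|$ for all real polynomials $f$ of degree at most $D$ with mean zero. Then for every integer $J>(D-1)(\kappa_0+1)$ there is a quadrature rule with $J$ not necessarily distinct nodes in the interval and equal weights $1/J$ which is exact in degree $D$.

\begin{lemma}\label{lem:steer}
Assume (A). For every admissible $f$ there is a moderate number of moderate step sizes $\omega_j>0$ with $f(x)^{-1}\prod_jR(\omega_jx)\approx1$.
\end{lemma}
\begin{proof}
Let $U(v)=\log R(e^v)$ and $I=[\log a,\log b]$. We have to approximate $\varphi\in\mathcal X$ on $I$ by a sum $\sum_jU(v+\sigma_j)$. We first do so with a signed density in place of the sum, then make the density positive, and finally discretize it.

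\emph{Step 1: the transform of $U$.} By (A) no $\zeta_i$ lies on $(-\infty,0]$. With principal branches and $0<\Real\rho<1$,
\begin{equation}\label{eq:mellin}
 \int_{\mathbb R}U(v+\sigma)e^{-\rho\sigma}\dd\sigma=\hat U(\rho)e^{\rho v},\qquad
 \hat U(\rho)=\frac{\pi S(\rho)}{\rho\sin\pi\rho},\qquad S(\rho)=\sum_i\zeta_i^\rho .
\end{equation}
The function $S$ is real on $[0,1]$ with $S(0)=s$ and $S(1)=-1$. So it has a zero $\rho_0\in(0,1)$. Put $\theta=\min(\rho_0,1-\rho_0)/8$ and $W(\sigma)=e^{-\rho_0\sigma+2\theta|\sigma|}$.

Consider the span of the distinct functions $z\mapsto\zeta_i^z$, normed by the largest coefficient. On its unit sphere the functional $F\mapsto\max_{\theta\le\varrho\le2\theta}\min_{|z|=\varrho}|F(z)|$ is continuous and positive, hence bounded below. The translates $S(\rho_0+\ii\theta l+\cdot)$, $l\in\mathbb Z$, lie in this span. They have norm at least $c$, because the $\zeta_i$ are closed under conjugation. So around each point $\rho_0+\ii\theta l$ there is a circle with radius in $[\theta,2\theta]$ on which $|S|\ge c$. Consecutive circles intersect. Joining one arc from each gives an upward path $\mathcal C$ in the strip $|\Real\rho-\rho_0|\le2\theta$ on which
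\[
 |\hat U(\rho)|^{-1}\le K(1+|\rho|)e^{\pi|\Imag\rho|}.
\]

\emph{Step 2: a signed density.} Let $\kappa(z)=\exp(1-\cosh(z/6))$. This function is even, $\kappa(0)=1$, and $|\kappa(z)|\le\exp(1-ce^{|\Real z|/6})$ for $|\Imag z|\le8$. Put
\[
 \psi(v)=\frac{\kappa(v-4\ii)}{v-4\ii},\qquad \hat\psi(\rho)=\int_{\mathbb R}\psi(v)e^{-\rho v}\dd v .
\]
The function $\hat\psi$ is entire. Shifting the line of integration to $\Imag v=\pm3.5$ shows $|\hat\psi(\rho)|\le Ke^{-3.5|\Imag\rho|}$ for $0\le\Real\rho\le1$. As $3.5>\pi$, the function
\[
 \mu_0(\sigma)=\frac1{2\pi\ii}\int_{\mathcal C}\frac{\hat\psi(\rho)}{\hat U(\rho)}e^{-\rho\sigma}\dd\rho
\]
satisfies $|\mu_0|\le KW$. Fubini's theorem, \eqref{eq:mellin} and Laplace inversion along $\mathcal C$ give $\int_{\mathbb R} U(v+\sigma)\mu_0(\sigma)\dd\sigma=\psi(v)$ for real $v$.

For $\varphi\in\mathcal X$ and $v\in I$, integrate $\varphi(z)\kappa(z-v)/(z-v)$ over $\partial\Omega$. Since $e^{L/6}=m^{7/6}$, the vertical sides contribute at most $\|\varphi\|e^{-m}$. Up to this error, Cauchy's formula shows that $\varphi(v)$ equals
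\[
 \frac1\pi\Imag\int_{-L}^L\varphi(t+4\ii)\psi(v-t)\dd t=\int_{\mathbb R}U(v+\sigma)\mu(\sigma)\dd\sigma ,
\]
where $\mu(\sigma)=\pi^{-1}\Imag\int_{-L}^L\varphi(t+4\ii)\mu_0(\sigma+t)\dd t$. From $W(\sigma+t)\le e^{|t|}W(\sigma)$ we get $|\mu|\le\lambda^2\|\varphi\|W$.

\emph{Step 3: compact support.} Let $L'=2L/\theta$, so that $e^{\theta L'}=\lambda^2$. For $|\sigma|\ge L'$ the function $U(\cdot+\sigma)$ extends to an element of $\mathcal X$, as is seen by expanding $\log R$ at $0$ and at $\infty$. Its norm is at most $K\lambda e^\sigma$ for $\sigma\le-L'$ and at most $K\sigma$ for $\sigma\ge L'$. Hence
\begin{equation}\label{eq:tail}
 \int_{|\sigma|\ge L'}\|U(\cdot+\sigma)\|\,W(\sigma)\dd\sigma\le K(\lambda+L')e^{-6\theta L'}\le\lambda^{-9}.
\end{equation}
The part $|\sigma|\ge L'$ of the integral in Step~2 is thus an element of $\mathcal X$ of norm at most $\|\varphi\|/2$. We apply Step~2 to this element and iterate. Summation gives a real density $\mu_\varphi$ on $[-L',L']$ with
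\[
 |\mu_\varphi(\sigma)|\le2\lambda^6\|\varphi\|e^{-\rho_0\sigma},\qquad
 \Bigl|\varphi(v)-\int_{-L'}^{L'}U(v+\sigma)\mu_\varphi(\sigma)\dd\sigma\Bigr|\le2\|\varphi\|e^{-m}
\]
for $v\in I$.

\emph{Step 4: positivity.} Let $\varphi_*(v)=\int_{|\sigma|\ge L'}U(v+\sigma)e^{-\rho_0\sigma}\dd\sigma$. By \eqref{eq:tail} we have $\|\varphi_*\|\le\lambda^{-9}$. The density $\mu_*=e^{-\rho_0\sigma}+\mu_{\varphi_*}$ on $[-L',L']$ therefore lies between $\frac12e^{-\rho_0\sigma}$ and $\frac32e^{-\rho_0\sigma}$. Since $\hat U(\rho_0)=0$, it is almost neutral:
\[
 \Bigl|\int_{-L'}^{L'}U(v+\sigma)\mu_*(\sigma)\dd\sigma\Bigr|\le e^{-m}\qquad(v\in I).
\]
For $Q>8\lambda^6\|\varphi\|$ the density $\mu_\varphi+Q\mu_*$ lies between $\frac14Qe^{-\rho_0\sigma}$ and $\frac74Qe^{-\rho_0\sigma}$. If $Q$ is moderate, it represents $\varphi$ on $I$ with negligible error.

\emph{Step 5: discretization.} Let $D=m^2$. By Markov's inequality, the maximal modulus of a polynomial of degree at most $D$ on an interval is at most $8D^2$ times its average modulus. The density from Step~4 varies by a factor of at most $7e^{2L'}$. For a polynomial $F$ with mean zero, the mean of $|F|$ is at most $2|\min F|$. So Kane's theorem applies to the normalized density with the moderate constant $\kappa_0=112D^2e^{2L'}$.

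Choose a moderate $Q$ for which the total mass is an integer $J>D(\kappa_0+1)$. Then $J$ is moderate. We obtain nodes $\sigma_1,\dots,\sigma_J\in[-L',L']$ which, with unit weights, integrate polynomials of degree $D$ exactly against $\mu_\varphi+Q\mu_*$. The function $U$ is holomorphic in a fixed strip around the real axis and grows at most linearly there. By Bernstein's theorem, $U(v+\cdot)$ differs on $[-L',L']$ from a polynomial of degree $D$ by at most $KL'^2e^{-cD/L'}\le e^{-m}$. Hence $\sum_jU(v+\sigma_j)-\varphi(v)$ is negligible on $I$, and the step sizes $\omega_j=e^{\sigma_j}$ are as required.
\end{proof}

\subsection{Sums of squares}
By (A) every product $r_j$ is positive on $[a,b]$. The missing part of the gramian must therefore be built from positive functions, and semidefiniteness alone is not enough.

Let $\mathcal A$ be the Banach algebra of series $F(t,x,y)=\sum_{i,l\ge0}F_{il}(t)x^iy^l$, with real Borel functions $F_{il}$ on $[0,\infty)$, for which
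\[
 \|F\|=\sum_{i,l}\lambda^{i+l}\sup_t|F_{il}(t)|<\infty .
\]
By Cauchy's estimates, $\|F\|\le4M$ if $F$ is holomorphic in $x,y$ and bounded by $M$ for $|x|,|y|\le2\lambda$. Write $u=x+y$ and
\[
 \LL F(x,y)=\int_0^\infty e^{-tu}F(t,x,y)\dd t .
\]
Then $|\LL F|\le\|F\|/(2a)$ on $[a,b]^2$. Convolution in $t$ with a finite measure on $[0,\infty)$ multiplies $\LL F$ by the Laplace transform of the measure at $u$. Its operator norm on $\mathcal A$ is at most the total variation of the measure.

\begin{lemma}\label{lem:squares}
For each integer $\ell\ge0$ there is a constant $K_0$ with the following property. If $F\in\mathcal A$ is symmetric in $x,y$ and $\|F\|\le m^{-K_0}$, then there is $q=q(t,x)\in\mathcal A$ with $\|q\|\le\frac12\lambda^{-\ell}$ and
\[
 \frac{(xy)^\ell}{u}+\LL F(x,y)\approx\int_0^Te^{-tu}\bigl(x^\ell+q(t,x)\bigr)\bigl(y^\ell+q(t,y)\bigr)\dd t .
\]
\end{lemma}
\begin{proof}
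We first imitate multiplication by $1/u$ and by $u$. Let $\mathcal J$ be convolution with the indicator function of $[0,T]$. It has norm at most $T$ and multiplies $\LL F$ by $(1-e^{-Tu})/u\approx1/u$. Let $\chi(u)=(u-1)/(u+1)$ and choose an integer $M\le Km$ with $|u\chi^M|\le e^{-m}$ on $[2a,2b]$. Put
\[
 \tilde u=u(1-\chi^M)=(1+\chi)\sum_{i=0}^{M-1}\chi^i .
\]
On the imaginary axis $|\chi^i-1|\le2i/|u+1|$ and $|(\chi^i)'|=2i/|u+1|^2$. By Plancherel's theorem and the Cauchy-Schwarz inequality, $\chi^i-1$ is the Laplace transform of a function with $L^1$ norm at most $Ki$. So $\tilde u$ is the Laplace transform of a measure with total variation at most $Km^2\le\lambda/m$. Let $\mathcal D$ be convolution with this measure.

Next we eliminate $y=u-x$. For $G=\sum_lG_l(t,x)y^l\in\mathcal A$ put
\[
 \Pi G=\sum_{l=0}^m(\mathcal D-x)^lG_l .
\]
This function does not depend on $y$, and $\|\Pi\|\le(1+1/m)^m\le3$. On $[a,b]^2$ we have $|(\tilde u-x)^l-y^l|\le\lambda^le^{-m}$ for $l\le m$ and $y^l\le\lambda^le^{-m}$ for $l>m$. Hence $|\LL\Pi G-\LL G|\le Ke^{-m}\|G\|$.

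Splitting the binomial expansion of $u^{2\ell}$ in the middle gives a polynomial $\varpi$ with $y^\ell\varpi(x,y)+x^\ell\varpi(y,x)=u^{2\ell}$. The operator $\Theta G=\Pi\mathcal J^{2\ell}(\varpi G)$ has norm at most some moderate $M_\Theta\ge1$. Let $G$ be symmetric with $\|G\|\le1$, and let $q=\Theta G$. Then $\LL q\approx\varpi(x,y)u^{-2\ell}\LL G$. We multiply by $y^\ell$ and add the same relation with $x$ and $y$ exchanged. This gives
\begin{equation}\label{eq:linear}
 \int_0^\infty e^{-tu}\bigl(y^\ell q(t,x)+x^\ell q(t,y)\bigr)\dd t\approx\LL G(x,y).
\end{equation}

Finally let $\varrho=\lambda^{-\ell}/(4M_\Theta)$, and choose $K_0$ so that $M_\Theta m^{-K_0}\le\varrho/2$. The map $q\mapsto\Theta\bigl(F-q(t,x)q(t,y)\bigr)$ sends the ball $\|q\|\le\varrho$ of functions independent of $y$ into itself, with Lipschitz constant at most $\frac12$. For its fixed point, \eqref{eq:linear} with $G=F-q(t,x)q(t,y)$ is the claim with the integral taken over $[0,\infty)$. The part $t>T$ is negligible.
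\end{proof}

\subsection{Sweeps and restarts}
If a list with product $r'$ and kernel $\Gamma'$ is followed by a list with product $r''$ and kernel $\Gamma''$, the combined list has product $r'r''$ and kernel
\begin{equation}\label{eq:concat}
 \Gamma'(x,y)+r'(x)r'(y)\Gamma''(x,y).
\end{equation}
We construct two kinds of lists and then concatenate them.

\begin{lemma}[sweep]\label{lem:sweep}
Assume (B). There is a list of a moderate number of steps whose product $r$ is admissible and whose kernel $\Gamma$ is bounded by $K$ on $[a,b]^2$, with $r\le2e^{-m}$ on $[a,b]$. Moreover,
\begin{equation}\label{eq:complete}
 \Bigl(1+\sum_{i=1}^{M}f_i(x)f_i(y)\Bigr)\Gamma(x,y)\approx\frac1{x+y}
\end{equation}
for a moderate number $M$ of admissible functions $f_i$ which are moderate on $[a,b]$.
\end{lemma}
\begin{proof}
Let $\ell$ be the smallest index with $c_\ell>0$ and let $\nu=p+1-2\ell$. Let $\delta=m^{-K_1}$, where $K_1$ is a large constant. Until $K_1$ is fixed, the constants $K$ do not depend on it. Take the steps
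\[
 \omega_j=\delta(\delta+t_{j-1})^{\nu/p}
\]
and stop at the first $J$ with $t_J\ge T$. Then $\delta^3\le\omega_j\le\delta(T+1)^2$ and $t_J\le T+1$. The functions $\Phi_j(x)=e^{t_jx}r_j(x)$ satisfy
\[
 |\Phi_j(x)-1|\le K\lambda^2\sum_i\omega_i^2\le\delta m^K\qquad\text{for }|x|\le2\lambda .
\]
So $r=r_J$ is admissible and at most $2e^{-m}$ on $[a,b]$.

Let $\Gamma=\Gamma_J$ and $\Delta=1-u\Gamma$. We insert
\[
 e^{-t_{j-1}u}=\frac{u}{1-e^{-\omega_ju}}\int_{t_{j-1}}^{t_j}e^{-tu}\dd t
\]
into \eqref{eq:residual}. This gives $\Delta\approx\LL F$, where $F=0$ for $t\ge t_J$ and
\[
 F(t,x,y)=\Phi_{j-1}(x)\Phi_{j-1}(y)\,\frac{\omega_ju}{1-e^{-\omega_ju}}\,\frac{d(\omega_jx,\omega_jy)}{\omega_j}
 \qquad(t_{j-1}\le t<t_j).
\]
For $|x|,|y|\le2\lambda$ the first three factors are $1+O(\delta m^K)$. The last one is $\omega_j^p(d_*+O(\delta m^K))$, and $\omega_j^p=\delta^p(t^\nu+O(\delta m^K))$. Hence $F=\delta^p(t^\nu d_*+F_1)$ for $t<t_J$, with $F_1$ symmetric and $\|F_1\|\le\delta m^K$. In particular $\|F\|\le\delta^pm^K$, $|\Delta|\le\frac12$ and $|\Gamma|\le K$.

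Convolution with $F$ in $t$ has norm at most $(T+1)\|F\|\le\frac12$. The convolution powers of $F$ thus satisfy $\sum_{i\ge2}\|F^{*i}\|\le\delta^{2p}m^K$. As $\LL F^{*i}=(\LL F)^i$ and $p\ge1$, we obtain
\begin{equation}\label{eq:missing}
 \frac{\Delta}{1-\Delta}\approx\sum_{i\ge1}\LL F^{*i}
 \approx\delta^p\nu!\Bigl(c_\ell\Bigl(\frac{(xy)^\ell}{u}+\LL F_2\Bigr)+\sum_{l>\ell}c_l\frac{(xy)^l}{u^{2(l-\ell)+1}}\Bigr)
\end{equation}
with $F_2$ symmetric and $\|F_2\|\le\delta m^K$. We now fix $K_1$ so large that the above estimates hold and Lemma~\ref{lem:squares} applies to $F_2$. Then $J$ is moderate.

For $l>\ell$ we use $u^{-2(l-\ell)-1}\approx\int_0^Te^{-tu}t^{2(l-\ell)}\dd t/(2(l-\ell))!$. By (B) and Lemma~\ref{lem:squares}, the right side of \eqref{eq:missing} is, up to a negligible error, an integral of $f(x)f(y)$ against a positive measure of moderate mass. Here $f$ ranges over the functions
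\[
 e^{-tx}\bigl(x^\ell+q(t,x)\bigr)\quad\text{and}\quad e^{-tx}x^l,\qquad 0\le t\le T,\quad \ell<l\le\tfrac{p+1}2 .
\]
They are admissible, because $|q(t,x)x^{-\ell}|\le\frac12$ for $\lambda^{-1}\le|x|\le\lambda$. They are bounded by $K$ on $[a,b]$ and by $e^{Km}$ for $|x|\le2b$. So on $[a,b]$ they agree up to $e^{-m}$ with their Taylor polynomials of some degree at most $Km$.

The products of these polynomials in $x$ and $y$ lie in a space of dimension at most $Km^2$. By Carathéodory's theorem we can replace the measure by one of the same mass with at most $Km^2$ atoms, at a negligible error. We discard the atoms of weight less than $e^{-m}$ and absorb the square roots of the other weights into the functions. This yields admissible $f_i$, moderate on $[a,b]$, with $1+\sum_if_i(x)f_i(y)\approx(1-\Delta)^{-1}$. Multiplication by $\Gamma=(1-\Delta)/u$ gives \eqref{eq:complete}.
\end{proof}

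\begin{lemma}[restart]\label{lem:restart}
Assume (A) and (B). Let $f$ and $\tilde f$ be admissible, with $f$ negligible and $\tilde f$ moderate on $[a,b]$. Then there is a list of a moderate number of steps whose product $r_*$ and kernel $\Gamma_*$ satisfy
\[
 f(x)r_*(x)/\tilde f(x)\approx1,\qquad f(x)f(y)\Gamma_*(x,y)\approx0 .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:steer} for the constant function $e^{-1}$ gives a list $\mathcal B_0$ of length $J_0$. With $r$ from Lemma~\ref{lem:sweep}, the function $\tilde f/(x^sfr^{J_0})$ is admissible. For this function Lemma~\ref{lem:steer} gives a list $\mathcal B_1$ of length $J_1$. Put $J_2=m(J_1+s)$. Let $R_s>0$ be the leading coefficient of $R$ and define $\omega_*$ by $R_s\omega_*^s=e^{J_2}$. Then $\omega_*\ge ce^m$. We concatenate, in this order,
\begin{center}
 $J_0$ sweeps,\quad $J_2$ copies of $\mathcal B_0$,\quad the list $\mathcal B_1$,\quad one step of size $\omega_*$.
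\end{center}
A moderate number of negligible relative errors combine to a negligible one. Before the last step, $f$ times the product therefore equals $e^{-J_2}x^{-s}\tilde f$ up to a negligible relative error. Since $R(\omega_*x)=e^{J_2}x^s(1+O(1/\omega_*))$, the first claim follows.

For the second claim we bound the contribution of each piece to $f(x)f(y)\Gamma_*$ by means of \eqref{eq:concat}. The kernel of a list of $J$ moderate steps is bounded by $m^{KJ}\le e^{mJ}$ on $[a,b]^2$. Apart from the negligible factor $f(x)f(y)$, each sweep contributes at most $K$, each copy of $\mathcal B_0$ at most $(2e^{-m})^{2J_0}e^{mJ_0}\le1$, and $\mathcal B_1$ at most $4e^{-2J_2}e^{mJ_1}\le1$. As $\deg g_i\le s-1$, the last step contributes in total at most
\[
 Ke^{-2J_2}\tilde f(x)\tilde f(y)\,\omega_*^{2s-1}\le K\tilde f(x)\tilde f(y)/\omega_* ,
\]
which is negligible as well. The number of pieces is moderate, so the claim follows.
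\end{proof}

\begin{theorem}\label{thm:upper}
Let an explicit tableau satisfy (A) and (B). Then there is $\alpha>0$ such that
\[
 \varepsilon_N\le\exp(-N^\alpha)\qquad\text{for all sufficiently large }N .
\]
More precisely, there are at most $N$ positive step sizes, depending only on $N$, $a$, $b$ and the tableau, which yield the gramian and all Hankel singular values of every system in $\mathcal S$ with error at most $\exp(-N^\alpha)$.
\end{theorem}
\begin{proof}
Take $r$ and $f_1,\dots,f_M$ from Lemma~\ref{lem:sweep} and let $f_0=1$. Begin with a sweep. For $i=1,\dots,M$ append the restart for $f=f_{i-1}r$ and $\tilde f=f_i$, followed by a sweep. By induction, the product of all steps up to the end of the $i$th restart equals $f_i$ up to a negligible relative error. This is uniform in $i$ because $M$ is moderate. By \eqref{eq:concat} and Lemma~\ref{lem:restart}, the restarts contribute negligibly to the total kernel. The sweeps contribute the left side of \eqref{eq:complete}, up to a negligible error.

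So at most $m^K$ steps give an error of at most $m^Ke^{-m}$ on $[a,b]^2$. Choose $m=\lfloor N^{1/K}\rfloor$ and $\alpha=1/(2K)$, and apply Lemma~\ref{lem:equiv}.
\end{proof}

\section{Connection to other methods}\label{sec:connect}
\subsection{Balanced POD}
Balanced POD \cite{Row05} applies a quadrature rule to the snapshots $h_j$. It is an instance of \eqref{eq:alg} once $h_j$ is appended as an additional stage \cite[Sec.~4.1]{BF20}. For an explicit integrator the enlarged tableau is again explicit.

The left rectangle rule has $k=1$. If the integrator has order at least two, then $d_*=-\frac12(x+y)^2$. The trapezoidal rule has $k=\frac12(1+R(x)R(y))$. If the integrator has order at least three, then $d_*=-\frac1{12}(x+y)^3$. Thus, with one snapshot per step, Theorem~\ref{thm:lower} gives the optimal rates $N^{-1}$ and $N^{-2}$ over all choices of the snapshot times.

\subsection{Implicit tableaus and the ADI iteration}\label{sec:adi}
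If $I_s+x\Lambda$ is invertible for $x\ge0$, then Lemma~\ref{lem:equiv} and \eqref{eq:residual} remain valid with rational $g$, $R$ and $d$. So does Lemma~\ref{lem:graded} if $d\ne0$, with $p$ read off from the Taylor series of $d$. The tableaus which reproduce the ADI iteration in \cite{BF19} have $d=0$. Among them are the Gauß-Legendre methods. For these $|R|<1$ on $(0,\infty)$, so constant steps converge geometrically by \eqref{eq:residual}.

A positive defect does not by itself lead to fast convergence. Suppose that
\begin{equation}\label{eq:definite}
 d(x,x)\ge c\min(x,1)^{p+1}\qquad\text{for all }x>0 .
\end{equation}
Then $R^2\le1$, and all terms of \eqref{eq:residual} at $x=y=b$ are nonnegative. If $r_N(b)^2>\frac12$, then $E_N(b,b)\ge c$. Otherwise let $l$ be the first index with $r_l(b)^2\le\frac12$. From $1-R(x)^2\le K\min(x,1)$ we get $\sum_{i\le l}\min(\omega_ib,1)\ge c$, and Hölder's inequality gives $E_N(b,b)\ge cN^{-p}$. So \eqref{eq:definite} implies that $\varepsilon_N$ is of exact order $N^{-p}$. In Theorem~\ref{thm:upper}, by contrast, the defect is positive for short steps and negative for very long ones, and the two cancel.

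\section{Examples}\label{sec:examples}
Unless stated otherwise we take $\tilde\beta=\beta\ge0$. The rates are collected in Table~\ref{tab:rates}. For Euler's method $d=-xy$, so Theorem~\ref{thm:lower} applies with $p=1$.

The explicit two-stage methods of order two have $\beta_2=1/(2\gamma_2)$ with $\gamma_2\ge\frac12$, and $R(x)=1-x+\frac12x^2$. They satisfy (A), and
\[
 d(x,y)=\tfrac12(1-\gamma_2)\,xy(x+y)-\tfrac14(xy)^2 .
\]
For $\gamma_2<1$ Theorem~\ref{thm:upper} applies. This includes the explicit midpoint rule ($\gamma_2=\frac12$) and Ralston's method ($\gamma_2=\frac23$). Theorem~\ref{thm:lower} applies with $p=3$ to Heun's method ($\gamma_2=1$) and with $p=2$ if $\gamma_2>1$. For given steps, all these methods produce the same iterates $h_j$.

For three stages and order three, the order conditions give
\[
 d_*=\tfrac16(\gamma_3-1)\,xy(x+y)^2+\tfrac1{12}(xy)^2,\qquad d_*(1,1)=\tfrac1{12}(8\gamma_3-7).
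\]
So Theorem~\ref{thm:lower} applies if $\gamma_3<\frac78$.

For four stages and order four one has $\gamma_4=1$ \cite[Sec.~II.1]{HNW93}. Together with the order conditions this shows that $d$ has no terms of degree less than five, and that its part of degree five is
\[
 \Bigl(\frac1{24}-\sum_i\beta_i(\Lambda\gamma)_i^2\Bigr)(xy)^2(x+y).
\]
The order conditions include $\sum_i\beta_i\gamma_i(\Lambda\gamma)_i=\frac18$ and $\sum_i\beta_i\gamma_i^2=\frac13$. By the Cauchy-Schwarz inequality, $\sum_i\beta_i(\Lambda\gamma)_i^2\ge\frac3{64}>\frac1{24}$. Hence Theorem~\ref{thm:lower} applies to every such method with nonnegative weights, in particular to the classical one.

The classical method does satisfy (A), since $R$ is a Taylor polynomial of even degree of $e^{-x}$. If we keep $\Lambda$ and $\beta$ but take $\tilde\beta=[0,0,0,1]^\T$, then $d_*=\frac12(x+y)^2$ and (B) holds. This change lowers the order of the quadrature from four to one, and it improves the optimal rate from $N^{-4}$ to $\exp(-N^\alpha)$.

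Finally, consider the backward Euler method and the two-stage Radau IA method, which serve as examples in \cite{BF20}. Their defects are
\[
 \frac{xy}{(1+x)(1+y)}\qquad\text{and}\qquad\frac{(xy)^2}{(6+4x+x^2)(6+4y+y^2)} .
\]
Both satisfy \eqref{eq:definite}.

\begin{table}[ht]
\centering
\begin{tabular}{lcl}
\hline
method & $p$ & $\varepsilon_N$\\
\hline
Euler, backward Euler & 1 & $\asymp N^{-1}$\\
explicit, two stages, order two, $\frac12\le\gamma_2<1$ & 2 & $\le\exp(-N^\alpha)$\\
explicit, two stages, order two, $\gamma_2=1$ & 3 & $\asymp N^{-3}$\\
explicit, two stages, order two, $\gamma_2>1$ & 2 & $\asymp N^{-2}$\\
explicit, three stages, order three, $\gamma_3<\frac78$ & 3 & $\asymp N^{-3}$\\
explicit, four stages, order four & 4 & $\asymp N^{-4}$\\
classical method with $\tilde\beta=[0,0,0,1]^\T$ & 1 & $\le\exp(-N^\alpha)$\\
Radau IA, two stages & 3 & $\asymp N^{-3}$\\
\hline
\end{tabular}
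\caption{Error on $\mathcal S$ for optimal positive step sizes and large $N$. All weights are nonnegative.}\label{tab:rates}
\end{table}

\section{Conclusion}
For symmetric systems with spectrum in a fixed interval, the accuracy attainable by Runge-Kutta gramian quadrature depends on the sign of the defect as well as on its order. Explicit tableaus with $d_*(1,1)<0$ cannot exceed their order for any positive step sizes. Explicit tableaus with (A) and (B) converge faster than every power of $N$ for suitable steps. In particular, every explicit method with $s\in\{1,2,4\}$ stages, order $s$ and $\tilde\beta=\beta\ge0$ falls into one of the two classes.

Theorem~\ref{thm:upper} is a statement about exact arithmetic. The restarts damp and amplify the iterate by enormous factors and we have not optimized $\alpha$, so they are not proposed as a practical method. It remains open whether some explicit tableau converges geometrically. Tableaus which satisfy the hypotheses of neither theorem are also left undecided. The simplest classical examples are the three-stage methods with $\gamma_3\ge\frac78$, such as Kutta's third order method.

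\begin{thebibliography}{99}
\bibitem{BF19} C. Bertram, H. Faßbender: Lyapunov and Sylvester equations: A quadrature framework. arXiv:1903.05383 (2019)
\bibitem{BF20} C. Bertram, H. Faßbender: A link between gramian based model order reduction and moment matching. arXiv preprint (March 2020)
\bibitem{GJM21} J.D. George, S.Y. Jung, N.M. Mangan: Walking into the complex plane to ``order'' better time integrators. arXiv:2110.04402 (2021)
\bibitem{HLW06} E. Hairer, C. Lubich, G. Wanner: Geometric Numerical Integration, 2nd edn. Springer (2006)
\bibitem{HNW93} E. Hairer, S.P. Nørsett, G. Wanner: Solving Ordinary Differential Equations I, 2nd edn. Springer (1993)
\bibitem{Kan15} D.M. Kane: Small designs for path-connected spaces and path-connected homogeneous spaces. Trans. Amer. Math. Soc. 367 (2015). arXiv:1112.4900
\bibitem{Kor64} J. Korevaar: Asymptotically neutral distributions of electrons and polynomial approximation. Ann. of Math. 80, 403--410 (1964)
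\bibitem{Kor96} J. Korevaar: Electrostatic fields due to distributions of electrons. Ann. Fac. Sci. Toulouse Math. (6) S5, 57--76 (1996)
\bibitem{KLMP21} D. Kressner, K. Lund, S. Massei, D. Palitta: Compress-and-restart block Krylov subspace methods for Sylvester matrix equations. Numer. Linear Algebra Appl. 28 (2021)
\bibitem{Opm12} M.R. Opmeer: Model order reduction by balanced proper orthogonal decomposition and by rational interpolation. IEEE Trans. Automat. Control 57, 472--477 (2012)
\bibitem{Row05} C.W. Rowley: Model reduction for fluids, using balanced proper orthogonal decomposition. Internat. J. Bifur. Chaos 15, 997--1013 (2005)
\bibitem{SS19} Z. Sun, C.-W. Shu: Strong stability of explicit Runge-Kutta time discretizations. SIAM J. Numer. Anal. 57, 1158--1182 (2019)
\bibitem{You53} D. Young: On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys. 32, 243--255 (1953)
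\end{thebibliography}
\end{document}
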